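# A Short Proof of the Excess Risk Bound for Quantized SGD in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Su and Zou (2025) bound the excess risk of averaged stochastic gradient descent (SGD) for high-dimensional linear regression when data, labels, parameters, activations and gradients are all quantized. We give a short, self-contained proof of their main theorem, with the same assumptions, the same stepsize range and smaller constants. The proof tracks one number, the gradient noise level averaged over time. Orthogonality of martingale differences bounds the risk in terms of this number, and a telescoping sum bounds the number itself. No covariance recursion, stationary limit or splitting into bias and variance processes is needed. The same argument gives their bounds for additive and multiplicative quantization.

## 1 Introduction

Low-precision training rounds almost every quantity that enters a gradient step. Zhang et al. (2025) quantify the statistical cost of this rounding in linear regression. Their main result, Theorem 4.1, is a dimension-free excess risk bound for general unbiased quantizers. Its proof passes through twelve lemmas and uses the calculus of fourth-order operators of Zou et al. (2023). We show that the theorem follows from two scalar computations, once the mean and second moment of a single update are known.

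**Our setting.** Let $(\mathbf x,y)$ be a random pair, with $\mathbf x$ in a Hilbert space of finite or countably infinite dimension and $y\in\mathbb R$. The risk $L(\mathbf w)=\frac12\mathbb E(y-\langle\mathbf w,\mathbf x\rangle)^2$ has minimizer $\mathbf w^*$, and the excess risk is $\mathcal E(\mathbf w)=L(\mathbf w)-L(\mathbf w^*)$. Starting from $\mathbf w_0=\mathbf 0$, step $t$ draws a fresh batch $(\mathbf X_t,\mathbf y_t)$ of $B$ independent examples and computes

$$
\begin{gathered}
\mathbf Z_t=\mathcal Q_d(\mathbf X_t),\qquad
\mathbf a_t=\mathbf Z_t\mathcal Q_p(\mathbf w_{t-1}),\qquad
\mathbf o_t=\mathcal Q_l(\mathbf y_t)-\mathcal Q_a(\mathbf a_t),\\
\mathbf g_t=\tfrac1B\mathbf Z_t^\top\mathcal Q_o(\mathbf o_t),\qquad
\mathbf w_t=\mathbf w_{t-1}+\gamma\mathbf g_t .
\end{gathered}
$$

The five maps $\mathcal Q_d,\mathcal Q_l,\mathcal Q_p,\mathcal Q_a,\mathcal Q_o$ are random quantizers, and $\gamma>0$ is the stepsize. The output is $\overline{\mathbf w}_N=\frac1N\sum_{t=0}^{N-1}\mathbf w_t$.

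**Our contributions.**

- We prove the general quantization bound of Zhang et al. at full strength (Theorem 4.1). The proof allows infinite dimension, non-Gaussian features, misspecified labels and any batch size. All of the second-moment analysis of the dynamics is contained in one short lemma (Lemma C.1).
- The same lemma gives their additive and multiplicative bounds with explicit constants (Corollary 4.1 and Theorem 4.2). The multiplicative case needs only a different estimate for one update.

**Notations.** We write $\|\mathbf u\|_{\mathbf A}^2=\langle\mathbf u,\mathbf A\mathbf u\rangle$, even when $\mathbf A$ is not positive semi-definite (PSD). The symbol $\preceq$ is the PSD order, and $\|\mathbf A\|$ is the operator norm. The $\sigma$-field $\mathcal F_t$ contains all randomness of the first $t$ steps.

## 2 Related Works

**High-dimensional linear regression via SGD.** The full-precision form of the bound is due to Zou et al. (2023), who build on the stationary covariance method of Jain et al. (2017). The closest earlier simplification is by Meterez et al. (2025). They track only the diagonal of the iterate covariance, in a proof written for Gaussian features and independent label noise. For their bias recursion, they telescope the squared distance and compare its final value with that of gradient descent. Step 2 of Lemma C.1 uses the same device on the whole noisy iterate.

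**Martingale analyses of SGD.** Writing an averaged linear recursion as a weighted sum of martingale differences goes back to Polyak and Juditsky (1992). Ying and Pontil (2008) control a martingale sum of this kind through the risks of earlier iterates. Bach and Moulines (2013) use both an explicitly solved linear recursion and a telescoping bound, joined by an expansion in powers of the stepsize. Flammarion and Bach (2017) give related martingale estimates.

Two recent analyses of tail averaging are close to Step 1 of Lemma C.1. Wan and Fang (2026, Appendix A.3) use martingale orthogonality, and bound the risk of each iterate through a convolution inequality. Zhao et al. (2026) keep the exact averaging weights, and obtain sharp bounds under a condition on a spectral feedback coefficient.

**Theoretical analysis for quantization.** Philippenko and Dieuleveut (2023) study averaged least-squares SGD with unbiased compression through general conditions on the gradient noise. Our condition (A.2) is a direction-by-direction form of the second-moment bounds common in optimization (Gower et al., 2019). The model and the theorems considered here belong to Zhang et al. (2025), as do the one-step error expansion and the formula for the approximation error. Zhang et al. (2026) continue that work with scaling laws for precision.

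The individual tools in our proof are therefore known. Our contribution is the observation that, applied to the unsplit iterate, they reduce the theorem to one linear inequality in one unknown, which can be solved on the entire required stepsize range.

## 3 Preliminary

The assumptions are those of Zhang et al. (2025). We shorten their $\mathbf H^{(q)}$, ${\mathbf w^{(q)}}^*$, $\lambda_i^{(q)}$ and $\alpha_B$ to $\mathbf H_q$, $\mathbf w_q$, $\lambda_i$ and $\alpha$.

### 3.1 Quantization operations

As in their analysis, each call to a quantizer uses fresh randomness, and the examples in a batch are quantized independently.

**Assumption 3.1.** Each quantizer is unbiased: $\mathbb E[\mathcal Q(\mathbf u)\mid\mathbf u]=\mathbf u$.

**Definition 3.1.** A quantizer is *$\epsilon$-additive* if the conditional covariance of $\mathcal Q(\mathbf u)$ given $\mathbf u$ is $\epsilon\mathbf I$. It is *$\epsilon$-multiplicative* if this covariance is $\epsilon\mathbf u\mathbf u^\top$.

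The parameter, activation and output gradient errors in step $t$ are

$$
\boldsymbol\epsilon_t^{(p)}=\mathcal Q_p(\mathbf w_{t-1})-\mathbf w_{t-1},\qquad
\boldsymbol\epsilon_t^{(a)}=\mathcal Q_a(\mathbf a_t)-\mathbf a_t,\qquad
\boldsymbol\epsilon_t^{(o)}=\mathcal Q_o(\mathbf o_t)-\mathbf o_t .
$$

### 3.2 Data model

Put $\mathbf z=\mathcal Q_d(\mathbf x)$ and

$$
\mathbf H=\mathbb E[\mathbf x\mathbf x^\top],\qquad
\mathbf H_q=\mathbb E[\mathbf z\mathbf z^\top],\qquad
\mathbf D=\mathbb E[(\mathbf z-\mathbf x)(\mathbf z-\mathbf x)^\top].
$$

Let $\mathbf w_q$ minimize $\mathbb E(\mathcal Q_l(y)-\langle\mathbf w,\mathbf z\rangle)^2$, and let $\xi=\mathcal Q_l(y)-\langle\mathbf w_q,\mathbf z\rangle$. We keep the standing conventions of Zhang et al. that $\mathbf H$ is strictly positive definite and that both minimizers exist.

**Assumption 3.2 (Data covariance).** $\mathbf H$ and $\mathbf H_q$ have finite trace.

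**Assumption 3.3 (Fourth-order moment).** For some $\alpha>0$ and all PSD $\mathbf A$,
$$\mathbb E[\mathbf z\mathbf z^\top\mathbf A\mathbf z\mathbf z^\top]\preceq\alpha\operatorname{tr}(\mathbf H_q\mathbf A)\,\mathbf H_q .$$

**Assumption 3.4 (Noise).** For some $\sigma>0$, $\ \mathbb E[\xi^2\mathbf z\mathbf z^\top]\preceq\sigma^2\mathbf H_q$.

Unbiasedness and independence of the quantizers give $\mathbf H_q=\mathbf H+\mathbf D$ and $\mathbb E[\mathcal Q_l(y)\mathbf z]=\mathbb E[y\mathbf x]$. The normal equations of the two regression problems then give

$$
\mathbb E[\xi\mathbf z]=\mathbf 0,\qquad \mathbf H_q\mathbf w_q=\mathbf H\mathbf w^*,\qquad
\mathcal E(\mathbf w)=\tfrac12\|\mathbf w-\mathbf w^*\|_{\mathbf H}^2. \tag{3.1}
$$

Let $(\mathbf v_i)$ be an orthonormal eigenbasis of $\mathbf H_q$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Note that $\alpha\ge1$, because $\lambda_1^2\le\mathbb E\langle\mathbf z,\mathbf v_1\rangle^4\le\alpha\lambda_1^2$.

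## 4 Main Theoretical Results

Section 4.1 states the bounds, and Section 4.2 compares the proof with earlier ones.

### 4.1 Excess Risk Bounds

Let $k^*$ be the number of eigenvalues with $\lambda_i\ge\frac1{N\gamma}$, and set

$$
m_i=\min\Big\{\lambda_i,\frac1{N\gamma}\Big\},\qquad \omega_i=\langle\mathbf w_q,\mathbf v_i\rangle .
$$

Each spectral quantity in the bound of Zhang et al. is a single sum over these truncated eigenvalues:

$$
\begin{aligned}
\mathrm{BiasErr}&:=\frac1{N^2\gamma^2}\sum_{i\le k^*}\frac{\omega_i^2}{\lambda_i}+\sum_{i>k^*}\lambda_i\omega_i^2
&&=\sum_i\frac{m_i^2\omega_i^2}{\lambda_i},\\
W&:=\frac1{N\gamma}\sum_{i\le k^*}\omega_i^2+\sum_{i>k^*}\lambda_i\omega_i^2
&&=\sum_i m_i\omega_i^2,\\
K&:=\frac{k^*}N+N\gamma^2\sum_{i>k^*}\lambda_i^2
&&=N\gamma^2\sum_i m_i^2 .
\end{aligned}
$$

Their effective noise level is

$$
\begin{gathered}
\sigma_G^2=\frac{\sigma^2+\nu}B+\alpha\sup_t\mathbb E\|\boldsymbol\epsilon_t^{(p)}\|_{\mathbf H_q}^2,\\
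\nu=\sup_t\Big\|\mathbb E\big[\boldsymbol\epsilon_t^{(a)}\boldsymbol\epsilon_t^{(a)\top}\mid\mathbf a_t\big]+\mathbb E\big[\boldsymbol\epsilon_t^{(o)}\boldsymbol\epsilon_t^{(o)\top}\mid\mathbf o_t\big]\Big\|.
\end{gathered}
$$

As in their proof, $\nu$ is a deterministic almost sure bound, that is, an essential supremum.

For the approximation error, define

$$
\begin{gathered}
\mathbf P_N=\frac1N\sum_{t=0}^{N-1}(\mathbf I-\gamma\mathbf H_q)^t=\frac1{N\gamma}\big(\mathbf I-(\mathbf I-\gamma\mathbf H_q)^N\big)\mathbf H_q^{-1},\\
\mathbf D_1=\mathbf D\mathbf H_q^{-1}\mathbf H\mathbf H_q^{-1}\mathbf D,\qquad
\mathbf D_2=\mathbf H\mathbf H_q^{-1}\mathbf P_N\mathbf D\mathbf H_q^{-1}\mathbf H .
\end{gathered}
$$

By (3.1), $\mathbf H_q^{-1}\mathbf H\mathbf w^*=\mathbf w_q$ and $\mathbf H_q^{-1}\mathbf D\mathbf w^*=\mathbf w^*-\mathbf w_q$. Hence, term by term,

$$
\mathrm{ApproxErr}:=\tfrac12\|\mathbf w^*\|_{\mathbf D_1}^2+\|\mathbf w^*\|_{\mathbf D_2}^2
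=\tfrac12\|\mathbf w_q-\mathbf w^*\|_{\mathbf H}^2+\langle\mathbf P_N\mathbf w_q,\mathbf D\mathbf w_q\rangle. \tag{4.1}
$$

The right side contains no inverses, and it gives the meaning of the two quadratic forms in infinite dimension.

**Theorem 4.1 (General quantization).** *Suppose that Assumptions 3.1–3.4 hold and $\gamma<1/(\alpha\operatorname{tr}\mathbf H_q)$. Then, for all $N,B\ge1$,*

$$
\mathbb E[\mathcal E(\overline{\mathbf w}_N)]\le
\frac{\alpha W+\sigma_G^2}{1-\gamma\alpha\operatorname{tr}\mathbf H_q}\,K+\frac12\,\mathrm{BiasErr}+\mathrm{ApproxErr}.
$$

Under the same hypotheses, Theorem 4.1 of Zhang et al. gives the upper bound

$$
\frac{4\alpha W+2\sigma_G^2}{1-\gamma\alpha\operatorname{tr}\mathbf H_q}\,K+2\,\mathrm{BiasErr}+\|\mathbf w^*\|_{\mathbf D_1}^2+\|\mathbf w^*\|_{\mathbf D_2}^2 .
$$

The $\mathbf D_2$ term has the same coefficient in both bounds, so its sign does not matter. Every other term is nonnegative and has a smaller coefficient in ours. Their theorem therefore follows.

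**Corollary 4.1 (Additive quantization).** *Suppose that Assumptions 3.1–3.4 hold in dimension $d<\infty$, and that each $\mathcal Q_j$ is $\epsilon_j$-additive. Put $T=\operatorname{tr}\mathbf H+d\epsilon_d$. If $\gamma<1/(\alpha T)$, then*

$$
\mathbb E[\mathcal E(\overline{\mathbf w}_N)]\le
\frac{\alpha W+\frac{\sigma^2+\epsilon_a+\epsilon_o}B+\alpha\epsilon_pT}{1-\gamma\alpha T}\,K
+\frac12\,\mathrm{BiasErr}
+\frac{\epsilon_d\,\|\mathbf w^*\|_{\mathbf H}^2}{\lambda_{\min}(\mathbf H)+\epsilon_d}.
$$

For multiplicative quantizers the errors grow with the iterate, and $\nu$ may be infinite. This case has its own bound.

**Theorem 4.2 (Multiplicative quantization).** *Suppose that Assumptions 3.1–3.4 hold and that each $\mathcal Q_j$ is $\epsilon_j$-multiplicative. Put*

$$
\theta=\epsilon_p+\epsilon_a(1+\epsilon_p),\qquad \kappa=(1+\epsilon_o)(1+\theta),\qquad T=(1+\epsilon_d)\operatorname{tr}\mathbf H .
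$$

*If $\gamma<1/(\kappa\alpha T)$, then*

$$
\mathbb E[\mathcal E(\overline{\mathbf w}_N)]\le
\frac{\kappa\alpha W+(1+\epsilon_o)\big(\frac{\sigma^2}B+\alpha\theta\|\mathbf w^*\|_{\mathbf H}^2\big)}{1-\gamma\kappa\alpha T}\,K
+\frac12\,\mathrm{BiasErr}
+\frac{\epsilon_d\,\|\mathbf w^*\|_{\mathbf H}^2}{1+\epsilon_d}.
$$

In both cases $W\le\|\mathbf w^*\|_{\mathbf H}^2$ by Lemma B.1. These two statements thus imply Corollary 4.1 and Theorem 4.2 of Zhang et al., and also the sharper versions in their Appendix D.

The stepsize range in Theorem 4.2 is the one they state. Their proof uses their Lemma C.17, which requires $\gamma<1/((1+\tilde\epsilon)\alpha T)$ for a constant $\tilde\epsilon\ge4(\kappa-1)$. That range is smaller when $\kappa>1$, whereas our proof covers the whole stated range.

### 4.2 Comparisons with Existing Proofs

The difficulty in all these analyses is a feedback loop: the gradient noise depends on the current error, which depends on earlier noise. In each eigendirection, we bound the weights of all noise increments in $\overline{\mathbf w}_N$ by the same number. After that, only the time average $S$ of the noise level matters, and the loop becomes

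$$
S\le\alpha W+\sigma_G^2+(\gamma\alpha\operatorname{tr}\mathbf H_q)\,S .
$$

The table lists the steps of earlier proofs that this removes.

| Step in earlier proofs | Used by | Replacement here |
|---|---|---|
| Separate bias and variance processes | Zhang et al. (2025), Meterez et al., Zhao et al. | $(a+b)^2\le2a^2+2b^2$ for one update |
| Recursion for the covariance or its diagonal, then a double sum over times | Zhang et al. (2025), Meterez et al. | One orthogonal sum of scalars |
| Stationary covariance, by operator series or matrix inversion | Zhang et al. (2025), Meterez et al. | The inequality for $S$ |
| Estimates for a convolution kernel in time | Wan and Fang, Zhao et al. | The inequality for $S$ |

Among these works, only Zhang et al. treat quantization. A proof of Theorem 4.1 based on any of the others would still need counterparts of Lemmas A.1 and A.2.

## 5 Conclusion and Limitations

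The general, additive and multiplicative risk bounds for quantized SGD all follow from one lemma about averaged linear recursions. Quantization enters that lemma only through the mean and second moment of an update.

Bounding all weights by one number suits averaging from the first iterate. It does not capture the damping during a burn-in period that Zhao et al. (2026) obtain for tail averaging. We also do not treat lower bounds, biased quantizers, or the variant with quantized master weights in Appendix F of Zhang et al. (2025).

## Appendix

Section A estimates one update and decomposes the excess risk. Section B simplifies the approximation error for the two special schemes. Section C contains the main argument, and Section D assembles the results. Theorem 4.1 needs only Lemmas A.1, A.2 and C.1. No result from the papers cited above is used.

## A Initial Study

Write

$$
\boldsymbol\eta_t=\mathbf w_t-\mathbf w_q,\qquad
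\overline{\boldsymbol\eta}_N=\overline{\mathbf w}_N-\mathbf w_q,\qquad
r_t=\mathbb E\|\boldsymbol\eta_t\|_{\mathbf H_q}^2,\qquad
R_N=\tfrac12\mathbb E\|\overline{\boldsymbol\eta}_N\|_{\mathbf H_q}^2 .
$$

Thus $\boldsymbol\eta_0=-\mathbf w_q$ and $\boldsymbol\eta_t=\boldsymbol\eta_{t-1}+\gamma\mathbf g_t$.

### A.1 Moments of the Update Rule

We need two properties of the updates, for all $t$ and $i$ and suitable finite constants $\beta,\tau^2$:

$$
\mathbb E[\mathbf g_t\mid\mathcal F_{t-1}]=-\mathbf H_q\boldsymbol\eta_{t-1}, \tag{A.1}
$$

$$
\mathbb E\langle\mathbf g_t,\mathbf v_i\rangle^2\le2\lambda_i(\beta r_{t-1}+\tau^2). \tag{A.2}
$$

When proving them at step $t$, we may assume by induction that $\boldsymbol\eta_{t-1}$ is square integrable. Indeed, summing (A.2) over $i$ then shows that $\mathbf g_t$ and $\boldsymbol\eta_t$ are square integrable too.

**Lemma A.1 (One update).** *Under Assumptions 3.1–3.4, if $\sigma_G^2<\infty$, then (A.1) and (A.2) hold with $\beta=\alpha$ and $\tau^2=\sigma_G^2$.*

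*Proof.* Fix $t$ and $i$, and omit the subscript $t$. Put $\mathbf h=\mathbf Z\mathbf v_i/B$ and $\boldsymbol\xi=\mathcal Q_l(\mathbf y)-\mathbf Z\mathbf w_q$. For any random vector $\mathbf u$ independent of $\mathbf Z$,

$$
\mathbb E\|\mathbf h\|^2=\frac{\lambda_i}B,\qquad
\mathbb E(\mathbf h^\top\boldsymbol\xi)^2\le\frac{\sigma^2\lambda_i}B,\qquad
\mathbb E(\mathbf h^\top\mathbf Z\mathbf u)^2\le\alpha\lambda_i\,\mathbb E\|\mathbf u\|_{\mathbf H_q}^2. \tag{A.3}
$$

The first relation follows from $\mathbb E[\mathbf Z^\top\mathbf Z]=B\mathbf H_q$. For the second, $\mathbf h^\top\boldsymbol\xi$ is the average of $B$ independent copies of $\xi\langle\mathbf z,\mathbf v_i\rangle$. This variable has mean zero by (3.1), and variance at most $\sigma^2\lambda_i$ by Assumption 3.4. For the third, condition on $\mathbf u$. Then $\mathbf h^\top\mathbf Z\mathbf u$ is an average of copies of $\langle\mathbf z,\mathbf v_i\rangle\langle\mathbf z,\mathbf u\rangle$, and we apply convexity of the square and Assumption 3.3 with $\mathbf A=\mathbf u\mathbf u^\top$.

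By the definition of the algorithm,

$$
\langle\mathbf g,\mathbf v_i\rangle
=\mathbf h^\top(\boldsymbol\xi-\mathbf Z\boldsymbol\eta_{t-1})
-\mathbf h^\top\mathbf Z\boldsymbol\epsilon^{(p)}
-\mathbf h^\top\boldsymbol\epsilon^{(a)}
+\mathbf h^\top\boldsymbol\epsilon^{(o)}. \tag{A.4}
$$

The errors $\boldsymbol\epsilon^{(p)},\boldsymbol\epsilon^{(a)},\boldsymbol\epsilon^{(o)}$ are generated in this order. Each has mean zero given $\mathcal F_{t-1}$, the quantized batch and the errors before it. Hence the four terms of (A.4) are orthogonal in $L^2$, and only the first contributes to the conditional mean. Its conditional mean is $-\lambda_i\langle\boldsymbol\eta_{t-1},\mathbf v_i\rangle$, which proves (A.1).

Both $\boldsymbol\eta_{t-1}$ and $\boldsymbol\epsilon^{(p)}$ are independent of $\mathbf Z$, so (A.3) applies to the first two terms. The second moments of the last two terms add up to

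$$
\mathbb E\Big[\mathbf h^\top\Big(\mathbb E[\boldsymbol\epsilon^{(a)}\boldsymbol\epsilon^{(a)\top}\mid\mathbf a]+\mathbb E[\boldsymbol\epsilon^{(o)}\boldsymbol\epsilon^{(o)\top}\mid\mathbf o]\Big)\mathbf h\Big]\le\nu\,\mathbb E\|\mathbf h\|^2 .
$$

Using $(a+b)^2\le2a^2+2b^2$ on the first term, we obtain

$$
\mathbb E\langle\mathbf g,\mathbf v_i\rangle^2
\le\lambda_i\Big(\frac{2\sigma^2}B+2\alpha r_{t-1}+\alpha\,\mathbb E\|\boldsymbol\epsilon^{(p)}\|_{\mathbf H_q}^2+\frac\nu B\Big)
\le2\lambda_i(\alpha r_{t-1}+\sigma_G^2).\qquad\square
$$

### A.2 Decomposition of the Excess Risk

**Lemma A.2.** *If (A.1) holds, then $\mathbb E[\mathcal E(\overline{\mathbf w}_N)]\le R_N+\mathrm{ApproxErr}$.*

*Proof.* Expand the square in (3.1) around $\mathbf w_q$:

$$
\mathbb E[\mathcal E(\overline{\mathbf w}_N)]
=\tfrac12\mathbb E\|\overline{\boldsymbol\eta}_N\|_{\mathbf H}^2
+\tfrac12\|\mathbf w_q-\mathbf w^*\|_{\mathbf H}^2
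+\big\langle\mathbb E\overline{\boldsymbol\eta}_N,\mathbf H(\mathbf w_q-\mathbf w^*)\big\rangle .
$$

The first term is at most $R_N$, since $\mathbf H\preceq\mathbf H_q$. By (A.1), $\mathbb E\boldsymbol\eta_t=-(\mathbf I-\gamma\mathbf H_q)^t\mathbf w_q$, so $\mathbb E\overline{\boldsymbol\eta}_N=-\mathbf P_N\mathbf w_q$. By (3.1), $\mathbf H(\mathbf w_q-\mathbf w^*)=-\mathbf D\mathbf w_q$. The last two terms are therefore those of (4.1). $\square$

## B Analysis of Approximation Error

**Lemma B.1.** *Suppose that $\gamma\lambda_1\le1$, and that $\mathbf D\mathbf v_i=\delta_i\lambda_i\mathbf v_i$ with $0\le\delta_i\le\delta\le1$ for all $i$. Then*

$$
\mathrm{ApproxErr}\le\delta\|\mathbf w^*\|_{\mathbf H}^2,\qquad
W\le\|\mathbf w_q\|_{\mathbf H_q}^2\le\|\mathbf w^*\|_{\mathbf H}^2 .
$$

*Proof.* Here $\mathbf H\mathbf v_i=(1-\delta_i)\lambda_i\mathbf v_i$, so (3.1) gives $\omega_i=(1-\delta_i)\langle\mathbf w^*,\mathbf v_i\rangle$. The numbers $b_i=(1-\delta_i)\lambda_i\langle\mathbf w^*,\mathbf v_i\rangle^2$ sum to $\|\mathbf w^*\|_{\mathbf H}^2$. The operator $\mathbf P_N$ is diagonal in the basis $(\mathbf v_i)$, with entries in $[0,1]$. Thus (4.1) gives

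$$
\mathrm{ApproxErr}\le\sum_ib_i\big(\tfrac12\delta_i^2+\delta_i(1-\delta_i)\big)\le\delta\sum_ib_i .
$$

Also, $W\le\sum_i\lambda_i\omega_i^2=\sum_i(1-\delta_i)b_i\le\sum_ib_i$. $\square$

## C Analysis of $R_N$

**Lemma C.1.** *Suppose that (A.1) and (A.2) hold with $\beta\ge1$, and that $\gamma\beta\operatorname{tr}\mathbf H_q<1$. Then*

$$
R_N\le\frac12\,\mathrm{BiasErr}+\frac{\beta W+\tau^2}{1-\gamma\beta\operatorname{tr}\mathbf H_q}\,K .
$$

*Proof.* The hypotheses give $0<\gamma\lambda_i<1$ for all $i$. Define the finite number

$$
S=\tau^2+\frac\beta N\sum_{t=0}^{N-1}r_t .
$$

Summing (A.2) over time gives

$$
\sum_{t=1}^N\mathbb E\langle\mathbf g_t,\mathbf v_i\rangle^2\le2N\lambda_iS. \tag{C.1}
$$

**Step 1: bound $R_N$ in terms of $S$.** Fix $i$. Let $u_t=\langle\boldsymbol\eta_t,\mathbf v_i\rangle$, and let $\zeta_t$ be $\langle\mathbf g_t,\mathbf v_i\rangle$ minus its conditional mean given $\mathcal F_{t-1}$. By (A.1),

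$$
u_t=(1-\gamma\lambda_i)u_{t-1}+\gamma\zeta_t,\qquad u_0=-\omega_i .
$$

Solving this recursion and averaging gives

$$
\langle\overline{\boldsymbol\eta}_N,\mathbf v_i\rangle=-c_N\omega_i+\gamma\sum_{t=1}^{N-1}c_{N-t}\zeta_t,
\qquad c_n=\frac1N\sum_{j=0}^{n-1}(1-\gamma\lambda_i)^j .
$$

For $n\le N$ we have $0\le c_n\le\min\{1,1/(N\gamma\lambda_i)\}=m_i/\lambda_i$. The $\zeta_t$ are martingale differences, so they are centered and mutually orthogonal. They also satisfy $\mathbb E\zeta_t^2\le\mathbb E\langle\mathbf g_t,\mathbf v_i\rangle^2$. By (C.1),

$$
\mathbb E\langle\overline{\boldsymbol\eta}_N,\mathbf v_i\rangle^2\le\frac{m_i^2}{\lambda_i^2}\big(\omega_i^2+2N\gamma^2\lambda_iS\big).
$$

Multiply by $\lambda_i/2$ and sum over $i$:

$$
R_N\le\tfrac12\,\mathrm{BiasErr}+SK. \tag{C.2}
$$

**Step 2: bound $S$.** By (A.1),

$$
\mathbb E\|\boldsymbol\eta_t\|^2=\mathbb E\|\boldsymbol\eta_{t-1}\|^2-2\gamma r_{t-1}+\gamma^2\mathbb E\|\mathbf g_t\|^2 .
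$$

Sum over $t=1,\dots,N$, and apply (C.1) in every direction:

$$
2\gamma\sum_{t=0}^{N-1}r_t\le\|\boldsymbol\eta_0\|^2-\mathbb E\|\boldsymbol\eta_N\|^2+2N\gamma^2S\operatorname{tr}\mathbf H_q. \tag{C.3}
$$

By Jensen's inequality, $\mathbb E\|\boldsymbol\eta_N\|^2\ge\|\mathbb E\boldsymbol\eta_N\|^2=\sum_i(1-\gamma\lambda_i)^{2N}\omega_i^2$. By Bernoulli's inequality,

$$
1-(1-\gamma\lambda_i)^{2N}\le\min\{1,2N\gamma\lambda_i\}\le2N\gamma m_i .
$$

Hence $\|\boldsymbol\eta_0\|^2-\mathbb E\|\boldsymbol\eta_N\|^2\le2N\gamma W$. Multiplying (C.3) by $\beta/(2N\gamma)$ and adding $\tau^2$ now gives

$$
S\le\beta W+\tau^2+(\gamma\beta\operatorname{tr}\mathbf H_q)\,S .
$$

Solve for $S$ and substitute in (C.2). $\square$

## D Deferred Proofs

### D.1 Proof for Theorem 4.1

If $\sigma_G^2=\infty$, there is nothing to prove. Otherwise, by Lemma A.1, we may apply Lemma C.1 with $\beta=\alpha\ge1$ and $\tau^2=\sigma_G^2$. Inserting the resulting bound on $R_N$ in Lemma A.2 proves the theorem. $\square$

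### D.2 Proof for Theorem 4.2

Here $\mathbf D=\epsilon_d\mathbf H$. Thus $\operatorname{tr}\mathbf H_q=T$, and Lemma B.1 applies with $\delta=\epsilon_d/(1+\epsilon_d)$.

We recompute the second moments of the four terms in (A.4). As before, that of the first is at most $2\lambda_i(\sigma^2/B+\alpha r_{t-1})$. Let $M=\mathbb E(\mathbf h^\top\mathbf Z\mathbf w_{t-1})^2$. By (A.3) and Lemma B.1,

$$
M\le\alpha\lambda_i\,\mathbb E\|\boldsymbol\eta_{t-1}+\mathbf w_q\|_{\mathbf H_q}^2\le2\alpha\lambda_i\big(r_{t-1}+\|\mathbf w^*\|_{\mathbf H}^2\big).
$$

Definition 3.1 gives

$$
\begin{aligned}
\mathbb E(\mathbf h^\top\mathbf Z\boldsymbol\epsilon^{(p)})^2&=\epsilon_pM,\\
\mathbb E(\mathbf h^\top\boldsymbol\epsilon^{(a)})^2&=\epsilon_a\,\mathbb E(\mathbf h^\top\mathbf a)^2=\epsilon_a(1+\epsilon_p)M,\\
\mathbb E(\mathbf h^\top\boldsymbol\epsilon^{(o)})^2&=\epsilon_o\,\mathbb E(\mathbf h^\top\mathbf o)^2 ,
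\end{aligned}
$$

where $\mathbf h^\top\mathbf o$ is the sum of the first three terms of (A.4). All four terms are thus square integrable, so (A.1) and their orthogonality follow as in Lemma A.1. Therefore

$$
\begin{aligned}
\mathbb E\langle\mathbf g_t,\mathbf v_i\rangle^2
&\le(1+\epsilon_o)\Big[2\lambda_i\Big(\frac{\sigma^2}B+\alpha r_{t-1}\Big)+\theta M\Big]\\
&\le2\lambda_i\Big[\kappa\alpha\,r_{t-1}+(1+\epsilon_o)\Big(\frac{\sigma^2}B+\alpha\theta\|\mathbf w^*\|_{\mathbf H}^2\Big)\Big].
\end{aligned}
$$

This is (A.2) with $\beta=\kappa\alpha$ and $\tau^2=(1+\epsilon_o)(\sigma^2/B+\alpha\theta\|\mathbf w^*\|_{\mathbf H}^2)$. Lemmas C.1, A.2 and B.1 give the stated bound. $\square$

### D.3 Proof for Corollary 4.1

Here $\mathbf D=\epsilon_d\mathbf I$, so $\operatorname{tr}\mathbf H_q=T$. Definition 3.1 gives $\nu=\epsilon_a+\epsilon_o$ and $\mathbb E\|\boldsymbol\epsilon_t^{(p)}\|_{\mathbf H_q}^2=\epsilon_pT$. Substitute these values in Theorem 4.1, and apply Lemma B.1 with $\delta_i=\epsilon_d/\lambda_i$ and $\delta=\epsilon_d/(\lambda_{\min}(\mathbf H)+\epsilon_d)$. $\square$
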